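# The universal split preconditioner in an arbitrary norm: sharp thresholds for non-monotonic convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal split preconditioner makes the fixed-point iteration converge monotonically for invertible accretive linear systems $A=L+V$ on a Hilbert space, provided that $\|V\|<1$. We ask what remains when accretivity and the size of $V$ are measured in another norm. For every complex Banach space and step size $0<\alpha\le1$, we determine the exact threshold for $\|V\|$. Below it, the iteration converges geometrically for all invertible m-accretive systems, with constants that do not depend on the dimension. Above it, the iteration can diverge. The threshold is at least $(2-\alpha)/(4-\alpha)$, with equality in the maximum norm, and it equals $1$ only in Hilbert spaces. In particular, at unit step size, $\|V\|<1/3$ suffices in every norm, and $1/3$ cannot be increased. We also prove that, in the maximum norm, no preconditioner of first order in $(L+I)^{-1}$ is universal beyond $\|V\|=1/2$, and that no polynomial preconditioner is monotonic in all norms. As an application, we obtain convergence in the supremum norm for damped pantograph equations.

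## 1. Introduction

Many large linear systems are dissipative in a norm that does not come from an inner product. Transport and diffusion conserve mass, which is an $L^1$-norm. Markov chains and delay equations obey maximum principles. These are often also the norms in which the error should be small.

Vettenburg and Vellekoop [1] introduced a preconditioner that applies to any splitting $A=L+V$ of an invertible accretive operator on a Hilbert space with $\|V\|<1$. It generalises the convergent Born series [2], whose recent analysis in [3] is also set in Hilbert space. They showed that it turns the fixed-point iteration into a contraction, and that it is the only first-order preconditioner to do so. One of their examples already points beyond this setting: the scaling that they use for the pantograph equation bounds $V$ in the supremum norm. It is thus natural to ask whether the preconditioner is universal with respect to the norm, as well as the splitting.

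Related results do not settle this. At unit step size, the iteration is the linear case of Tseng's forward-backward-forward method [4]. That method has been extended to monotone maps from a Banach space into its dual, under convexity and smoothness conditions on the norm [5]. Davydov et al. [6] treat other splitting methods in weighted $\ell^1$- and $\ell^\infty$-norms on $\mathbb R^d$. Their results include nonlinear maps, but they require both parts of the splitting to be accretive and rely on non-expansive iterations.

Here, we answer the question for linear systems in every norm. Only the sum $L+V$ has to be accretive, and its parts need not commute. The difficulty is that the iteration is in general no longer a contraction, however small $V$ is. We therefore bound all powers of the iteration operator at once. To do so, we write their generating function as an integral over an auxiliary time, and we use a different Cauchy contour at each time. This type of contour estimate is borrowed from the stability theory of difference schemes and viscous shocks [7–9].

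Section 2 states the threshold theorem and evaluates the threshold. Section 3 gives examples. Section 4 shows what other preconditioners cannot achieve. The proofs are collected in the Appendix.

## 2. The universal split preconditioner in Banach spaces

Let $X$ be a complex Banach space of dimension at least two. For $x\ne0$, let $J(x)$ be the set of functionals $f$ with $\|f\|=1$ and $f(x)=\|x\|$. The real part of a bounded operator $W$ is

$$\Re[W]:=\inf\{\Re f(Wx):\ \|x\|=1,\ f\in J(x)\},$$

and $W$ is *accretive* if $\Re[W]\ge0$. A possibly unbounded operator $A$ is *m-accretive* if, for all $t>0$, $I+tA$ maps its domain bijectively onto $X$ with $\|(I+tA)^{-1}\|\le1$. For bounded operators the two notions agree. We do not require a dense domain, and "invertible" means that the inverse is bounded and defined on all of $X$.

Let $A=L+V$ be m-accretive with $\|V\|<1$, and put $B:=I-V$. Then $L+I=A+B$ is invertible by a Neumann series. The preconditioner of [1] is $\Gamma^{-1}=\alpha B(L+I)^{-1}$, where $0<\alpha\le1$. It gives the following iteration for $Ax=y$:

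$$x_{n+1}=x_n+\alpha B\left[(L+I)^{-1}(Bx_n+y)-x_n\right].\tag{1}$$

Each step multiplies the error by

$$M:=I-\alpha T,\qquad T:=B-B(A+B)^{-1}B.$$

When $A$ is invertible, so is $T$, and $T^{-1}=A^{-1}+B^{-1}$.

We write $w\nearrow x$ if $\|w+tx\|\ge\|w\|$ for all $t>0$. If this holds for all real $t$, we write $w\perp x$, which is Birkhoff orthogonality. Define

$$r_\alpha(X):=\inf\left\{\frac{\|w+(1-\mu)x\|}{\|w-\mu x\|}:\ w\nearrow x,\ \ \mu\in\mathbb C,\ \ \Re\mu\le\frac\alpha2,\ \ w\ne\mu x\right\}.\tag{2}$$

Taking $x=0$ shows that $r_\alpha(X)\le1$. Our main result is that this number, which depends only on the two-dimensional subspaces of $X$, separates convergence from divergence.

**Theorem 1 (Threshold).** *Let $0<\alpha\le1$.*

*(a) Let $A$ be m-accretive, and let $\|V\|\le r_\alpha(X)-\varepsilon$ with $\varepsilon>0$. There is a constant $C$, depending only on $\alpha$ and $\varepsilon$, such that for all $n\ge0$*

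$$\|M^n\|\le C,\qquad \|M^{n+1}-M^n\|\le\frac{C}{\sqrt{n+1}}.\tag{3}$$

*If $A$ is invertible, then also*

$$\|M^n\|\le C\exp\left(-\frac{n}{C\,(1+\|A^{-1}\|)^2}\right).\tag{4}$$

*(b) If $r_\alpha(X)<v\le1$, there are a bounded invertible accretive $A$ and a $V$ with $\|V\|<v$ for which $M$ has an eigenvalue of modulus greater than $1$.*

*Proof.* See Appendices A.1 and A.2. ∎

We make no claim for $\|V\|=r_\alpha(X)$. The next theorem evaluates the threshold.

**Theorem 2 (Values of the threshold).** *Let $0<\alpha\le1$.*

*(a) Every $X$ satisfies $r_\alpha(X)\ge(2-\alpha)/(4-\alpha)$. Equality holds if $X$ contains an isometric copy of two-dimensional $\ell^1$ or $\ell^\infty$, as do the spaces $L^1$, $L^\infty$ and $C(K)$.*

*(b) We have $r_\alpha(X)=1$ if and only if $X$ is a Hilbert space.*

*(c) At unit step size,*

$$r_1(X)=\inf\left\{\frac{\|w+x\|}{\|w-x\|}:\ w\neq0,\ w\perp x\right\}.$$

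*(d) For $1<p<\infty$,*

$$r_1(L^p)^p=\inf_{s,t>0}\frac{t(1+s)^p+s|1-t|^p}{t|1-s|^p+s(1+t)^p}.$$

*In particular, $r_1(L^4)=(\sqrt2-1)^{1/2}\approx0.644$.*

*Proof.* See Appendix A.3. ∎

The extreme values $1/3$ and $1$ of $r_1$ have a classical parallel. By Bohr's theorem, von Neumann's inequality holds in every Banach space for operators of norm at most $1/3$ [10], whereas its validity for all contractions characterises Hilbert spaces [11]. We do not claim the elementary bounds on the quotient in (c) as new. The new point is that this quotient governs iteration (1).

### 2.1. Implementation

The iteration needs no modification, and it uses neither duality maps nor norms. At a fixed value of $\|V\|$, Eq. (4) gives $O(1+S^2)$ iterations per digit, where $S:=\|A^{-1}\|\|V\|$. This is the order found in [1] for Hilbert spaces. The square in Eq. (4) cannot be improved in any space, since $A=(i/s)I$ and $V=0$ give $\|M\|^2=1-\alpha(2-\alpha)/(1+s^2)$.

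Uniform boundedness also makes the usual device of restarted averaging available. From

$$\frac1m\sum_{n<m}M^n=\frac1{\alpha m}(A^{-1}+B^{-1})(I-M^m),$$

the average of $O(1+\|A^{-1}\|)$ consecutive iterates halves the error. At the cost of one extra vector, $O(1+S)$ iterations per digit therefore suffice.

### 2.2. Conversion to canonical form

Suppose that $A_0=L_0+V_0$ is m-accretive in some norm, with $V_0$ bounded. Dividing the system by $c=\|V_0\|/0.3$ gives $\|V\|=0.3<1/3$. Theorem 1(a) then applies with $\alpha=1$ and an absolute constant $C$. More generally, any $\|V\|=v<1/2$ is admissible with a step size $\alpha\le1$ that satisfies $\alpha<2(1-2v)/(1-v)$.

These two prescriptions also hold in real Banach spaces, because the complexification $\|x+iy\|:=\sup_\theta\|x\cos\theta+y\sin\theta\|$ preserves operator norms.

## 3. Examples

### 3.1. A diagonally dominant system

In the $d$-dimensional space $\ell^\infty_d$ with the maximum norm,

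$$\Re[W]=\min_j\Big(\Re W_{jj}-\sum_{k\ne j}|W_{jk}|\Big).\tag{5}$$

In $\ell_d^1$, the same formula holds with column sums. Accretivity is thus diagonal dominance. Consider

$$A=\begin{bmatrix}1/s&0\\-s&s\end{bmatrix},\qquad V=\begin{bmatrix}0&v\\0&-v\end{bmatrix},\qquad s>0,\quad 0<v<1.$$

In the maximum norm, $A$ is accretive and $\|V\|=v$. As $s\to\infty$,

$$\det\left(A^{-1}+B^{-1}-\tfrac12I\right)=\frac{1-3v}{2(1+v)}\,s+O(1).$$

For $v>1/3$ and large $s$, the matrix $T^{-1}$ therefore has a real eigenvalue below $1/2$, and the iteration with $\alpha=1$ diverges. For $s=4$ and $v=0.95$, the matrix $M$ has an eigenvalue of about $-1.9$. The scaling $\|V\|=0.95$ used in [1] cannot be carried over to the maximum norm, even for real $2\times2$ M-matrices.

### 3.2. The pantograph equation

Consider $-x'(t)=a(t)x(t)+b(t)x(\lambda t)$ for $t\ge t_0>0$, with $\lambda>0$, bounded complex coefficients and bounded initial data. After moving the initial data into the source, the unknown vanishes for $t\le t_0$. The operator on $L^\infty(t_0,\infty)$ is

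$$A_0=\partial_t+W,\qquad W=a+bD_\lambda,\qquad (D_\lambda x)(t)=x(\lambda t).$$

The derivative is m-accretive on the bounded Lipschitz functions that vanish at $t_0$, and $\|D_\lambda\|\le1$.

Suppose that $\Re a-|b|\ge\kappa>0$ almost everywhere. Then $\|I-hW\|\le1-h\kappa+O(h^2)$. For $\tau\ge0$, invert

$$\tau+A_0=(\tau+h^{-1}+\partial_t)-h^{-1}(I-hW)$$

by a Neumann series and let $h\downarrow0$. This gives $\|(\tau+A_0)^{-1}\|\le(\tau+\kappa)^{-1}$, so $A_0$ is m-accretive and invertible.

Choose a constant $\bar a$, put $L_0=\partial_t+\bar a$, and take $c=(\sup|a-\bar a|+\sup|b|)/0.3$. With $\alpha=1$, the iteration converges uniformly on the whole half-line, in $O((1+c/\kappa)^2)$ iterations per digit, independently of $\lambda$.

For comparison, $D_\lambda$ has norm $\lambda^{-1/2}$ in $L^2$ when $\lambda<1$. With constant coefficients, accretivity in that space needs the stronger condition $|b|\le\sqrt\lambda\,\Re a$. A weighted inner product can sometimes restore accretivity, but the error is then controlled in the weighted norm.

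## 4. Comparison with alternative preconditioning

### 4.1. First-order preconditioners

The uniqueness theorem of [1] concerns preconditioners of the form

$$\Gamma^{-1}=\beta(A+B)^{-1}\eta+\gamma,\tag{6}$$

where $\beta$, $\eta$ and $\gamma$ may depend on $B$ but not on $A$. We have seen that the universal split preconditioner can handle every $\|V\|<1/2$. No member of the family (6) extends this range past $1/2$, even when we ask only for convergence.

**Theorem 3 (First-order barrier).** *Let $1/2<v<1$, and choose $d$ such that $v+v^2+\dots+v^{d-1}>1$. On $\ell^\infty_d$, let $V=vZ$, with $Z$ the cyclic shift. For any matrices $\beta,\eta,\gamma$, there is an $A$ with $\Re[A]>0$ such that $I-\Gamma^{-1}A$, with $\Gamma^{-1}$ given by Eq. (6), has spectral radius at least $1$.*

*Proof.* See Appendix A.4. ∎

### 4.2. Monotonic convergence

One might hope to recover monotonicity with a preconditioner of higher order. This fails for a reason akin to the order barriers for contractive time stepping [12].

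**Theorem 4 (Loss of monotonicity).** *Let $\Gamma^{-1}$ be a fixed polynomial, with scalar coefficients, in the non-commuting variables $(L+I)^{-1}$ and $V$. For every $v>0$, there is a system on a finite-dimensional normed space with $\Re[A]>0$, $\|V\|<v$ and $\|I-\Gamma^{-1}A\|\ge1$. For the universal split preconditioner, the last inequality can be made strict.*

*Proof.* See Appendix A.5. ∎

In particular, the first bound of Eq. (3) does not hold with $C=1$ in general.

## 5. Conclusion

The universal split preconditioner does not need an inner product. For linear m-accretive systems, a change of norm only changes the admissible size of $V$, from $1$ to the constant $r_\alpha(X)$, and replaces monotonic convergence by convergence with uniformly bounded transients. Some such change is unavoidable for any first-order preconditioner. We have not treated nonlinear systems or the borderline case $\|V\|=r_\alpha(X)$, and we have not optimised the constant $C$.

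## Appendix: Proofs of convergence and optimality

We use the following standard facts [13, 14].

- For bounded operators, $\Re[W+W']\ge\Re[W]+\Re[W']$ and $|\Re[W]|\le\|W\|$.
- The number $\Re[W]$ is the largest $\omega$ such that $\|e^{-sW}\|\le e^{-\omega s}$ for all $s\ge0$. If it is positive, then $W^{-1}=\int_0^\infty e^{-sW}ds$.
- A bounded $W$ is accretive if and only if $w\nearrow Ww$ for all $w$.
- For $w\neq0$, we have $w\nearrow x$ if and only if $\Re f(x)\ge0$ for some $f\in J(w)$. Likewise, $w\perp x$ if and only if $\Re f(x)=0$ for some $f\in J(w)$.

By the Hahn–Banach theorem, any $u\ne0$ can be mapped to any $p$ by an operator of norm $\|p\|/\|u\|$.

### A.1. The threshold and divergence above it

For $\|V\|<1$ and $\Re\mu\le1/2$, put $\zeta=\mu/(\mu-1)$. Then $|\zeta|\le1$, so the operator

$$F_\mu(V):=(B^{-1}-\mu)^{-1}=\frac1{1-\mu}(I-V)(I-\zeta V)^{-1}\tag{7}$$

is well defined. We abbreviate $r_\alpha(X)$ to $r$.

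**Lemma 1.** *If $\|w-tx\|<\|w\|$ for some $t>0$, there is a bounded $A$ with $\Re[A]>0$ and $Aw=x$.*

*Proof.* Choose $Q$ with $Qw=w-tx$ and $\|Q\|<1$, and put $A=(I-Q)/t$. ∎

**Lemma 2.** *Let $0<v\le1$. Then $v\le r$ if and only if $F_\mu(V)$ is accretive whenever $\|V\|<v$ and $\Re\mu\le\alpha/2$.*

*Proof.* Suppose that $F_\mu(V)$ is not accretive. Then there are $w$ and $t>0$ such that $x:=-F_\mu(V)w$ satisfies $\|w-tx\|<\|w\|$. Convexity of the norm gives $w\nearrow x$. The vector $u:=B^{-1}x=\mu x-w$ is non-zero, and

$$Vu=u-x=-\big(w+(1-\mu)x\big).$$

Hence $\|V\|\ge r$ by Eq. (2). This proves necessity.

Conversely, let $r<v$, and choose $w,x,\mu$ in Eq. (2) with quotient less than $v$. Then $w\ne0$, since otherwise the quotient would be $|1-\mu|/|\mu|\ge1$. For small $h>0$, put $x'=x+hw$ and $w'=w+hx'$. Then

$$\|w'\|=\|(1+h^2)w+hx\|\ge(1+h^2)\|w\|>\|w\|=\|w'-hx'\|.$$

After this perturbation, and a small change of $\mu$, we may assume that the quotient is still less than $v$ and that

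$$\|w-tx\|<\|w\|\ \text{ for some }t>0,\qquad\Re\mu<\alpha/2.\tag{8}$$

Put $u=\mu x-w$, and choose $V$ with $Vu=u-x$ and $\|V\|<v$. Then $Bu=x$, so

$$B^{-1}x=\mu x-w.\tag{9}$$

Thus $F_\mu(V)w=-x$, and by Eq. (8), $F_\mu(V)$ is not accretive. ∎

*Proof of Theorem 1(b).* Take $w,x,\mu,V$ as in Eqs. (8) and (9), and take $A$ from Lemma 1. Then $x\ne0$ and $T^{-1}x=A^{-1}x+B^{-1}x=\mu x$. Therefore $\mu\ne0$ and $Mx=(1-\alpha/\mu)x$. The condition $\Re\mu<\alpha/2$ is equivalent to $|1-\alpha/\mu|>1$. ∎

### A.2. Convergence below the threshold

Assume that $\|V\|\le r-\varepsilon$. All constants in this subsection depend only on $\alpha$ and $\varepsilon$, and $C$ may change from line to line. Define

$$N:=I-\alpha B,\qquad G(z):=B(I-zN)^{-1},\qquad F(z):=(1-z)G(z),\qquad\sigma_0:=\frac{\alpha\varepsilon}2.$$

Since $\|N\|\le1-\alpha\varepsilon$, we have $\|zN\|\le e^{-\sigma_0}<1$ for $|z|\le e^{\sigma_0}$. On this disk, $G$ and $F$ are holomorphic, and they and their first two derivatives are bounded by constants. Note that $G(1)=\alpha^{-1}I$.

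The first lemma converts the gap below the threshold into dissipation.

**Lemma 3.** *For $|z|\le1$, we have $\Re[F(z)]\ge\varepsilon|1-z|^2/8$.*

*Proof.* We may assume that $z\ne1$. Put $\mu=\alpha z/(z-1)$. Then $\Re\mu\le\alpha/2$ and $F(z)=F_\mu(V)$.

Fix a unit vector $x$ and $f\in J(x)$. By Lemma 2, the harmonic function $\omega\mapsto\Re f(F_\mu(\omega V)x)$ is non-negative for $|\omega|<r/\|V\|$. At $\omega=0$ it equals $\Re(1-\mu)^{-1}$. Harnack's inequality, applied at $\omega=1$, gives

$$\Re f(F(z)x)\ge\frac{r-\|V\|}{r+\|V\|}\cdot\frac{1-\Re\mu}{|1-\mu|^2}\ge\frac\varepsilon2\cdot\frac{(1-\alpha/2)\,|1-z|^2}{|1-(1-\alpha)z|^2}.$$

The claim follows from $|1-(1-\alpha)z|\le2-\alpha$. ∎

The second lemma extends this estimate to both sides of the unit circle.

**Lemma 4.** *There are constants $c_0,K>0$ such that, for $|\sigma|\le\sigma_0$ and $|\theta|\le\pi$,*

$$\Re\left[F(e^{\sigma+i\theta})\right]\ge-\frac\sigma\alpha+c_0\theta^2-K\sigma^2.$$

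*Proof.* Let $E(\lambda):=F(e^\lambda)+\lambda/\alpha$. Since $G(1)=\alpha^{-1}I$, we have $E(0)=E'(0)=0$. The second derivative of $E$ is bounded on the rectangle by a constant $K_1$. Hence

$$\|E(\sigma+i\theta)-E(i\theta)\|\le K_1|\sigma|\,(|\sigma|+|\theta|).$$

An imaginary scalar does not change the real part, so Lemma 3 gives $\Re[E(i\theta)]\ge2c_0\theta^2$ with $c_0=\varepsilon/(4\pi^2)$. Finally, use $K_1|\sigma\theta|\le c_0\theta^2+K_1^2\sigma^2/(4c_0)$. ∎

*Proof of Theorem 1(a).*

**Step 1. Reduction to bounded $A$.** For $h>0$, the operator $A_h=h^{-1}\left(I-(I+hA)^{-1}\right)$ is bounded and accretive. As $h\downarrow0$,

$$R_h:=(I+A_h)^{-1}=\frac{h}{1+h}I+\frac1{1+h}\big(I+(1+h)A\big)^{-1}\longrightarrow(I+A)^{-1}$$

in operator norm. Thus $(A_h+B)^{-1}=R_h(I-VR_h)^{-1}$ converges in norm to $(A+B)^{-1}$, and each power of the iteration operator converges as well. It suffices to prove Eq. (3) for bounded $A$.

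**Step 2. The generating function.** For $|z|<1$, Lemma 3 shows that $A+F(z)$ has positive real part and is invertible. We have

$$I-zM=(I-zN)-\alpha zB(A+B)^{-1}B,\qquad B-\alpha zB(I-zN)^{-1}B=F(z).$$

The Woodbury identity therefore gives

$$(I-zM)^{-1}=(I-zN)^{-1}+\alpha z\,G(z)\big(A+F(z)\big)^{-1}G(z).$$

For $k\in\{0,1\}$, it follows that

$$(1-z)^k(I-zM)^{-1}=(1-z)^k(I-zN)^{-1}+\int_0^\infty\Phi_s(z)\,ds,\tag{10}$$

where

$$\Phi_s(z):=\alpha z(1-z)^k\,G(z)\,e^{-s(A+F(z))}\,G(z).$$

The integral converges uniformly on $|z|=1/2$, so we may compare Taylor coefficients. On the left, the coefficient of $z^n$ is $M^n$ for $k=0$, and $M^n-M^{n-1}$ for $k=1$ and $n\ge1$. The coefficients of the first term on the right decay exponentially. It remains to bound the coefficients $\Phi_{s,n}$ of $\Phi_s$.

**Step 3. A contour for each $s$.** Although the resolvent in Step 2 may be singular at $z=1$, each $\Phi_s$ is holomorphic on the disk $|z|\le e^{\sigma_0}$. We may thus use Cauchy's formula on any circle $|z|=e^\sigma$ with $|\sigma|\le\sigma_0$. Accretivity of $A$ gives

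$$\big\|e^{-s(A+F(z))}\big\|\le e^{-s\Re[F(z)]},$$

which does not require $A$ and $F(z)$ to commute. By Lemma 4,

$$\|\Phi_{s,n}\|\le C\,e^{-\sigma(n-s/\alpha)+Ks\sigma^2}\int_{-\pi}^{\pi}(|\sigma|+|\theta|)^k\,e^{-c_0s\theta^2}\,d\theta.$$

Put $t=\sqrt{1+s}$ and $m=\sqrt{1+\alpha n}$. Choose $\sigma=\pm\sigma_0/t$, with the sign of $m-t$. Then $s\sigma^2\le\sigma_0^2$, the integral is at most $Ct^{-k-1}$, and

$$\sigma\left(n-\frac s\alpha\right)=\frac\varepsilon2\cdot\frac{|m^2-t^2|}{t}\ge\frac\varepsilon2|m-t|.$$

Consequently,

$$\|\Phi_{s,n}\|\le C\,t^{-k-1}e^{-\varepsilon|m-t|/2}.$$

**Step 4. Integration over $s$.** We have $ds=2t\,dt$, and $m\le t\,(1+|m-t|)$ for $t\ge1$. Therefore

$$\int_0^\infty\|\Phi_{s,n}\|\,ds\le\frac C{m^k}\int_{\mathbb R}(1+|m-t|)^k\,e^{-\varepsilon|m-t|/2}\,dt\le\frac C{m^k}.$$

Together with Eq. (10), this proves Eq. (3).

**Step 5. Invertible $A$.** Since $M^n=\alpha^{-1}(A^{-1}+B^{-1})(M^n-M^{n+1})$ and $\|B^{-1}\|\le1/\varepsilon$, there is a constant $C_1\ge1$ with

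$$\|M^n\|\le\frac{C_1(1+\|A^{-1}\|)}{\sqrt{n+1}}.$$

Hence $\|M^{n_0}\|\le1/2$ for $n_0=\lceil4C_1^2(1+\|A^{-1}\|)^2\rceil$. It follows that $\|M^n\|\le C\,2^{-\lfloor n/n_0\rfloor}$, which gives Eq. (4). ∎

### A.3. Values of the threshold

**Lemma 5.** *If $\|V\|<r$, then $\Re[B^{-1}]\ge\alpha/2$.*

*Proof.* Let $\mu=\alpha/2+ib$ with $b\to\infty$, so that $F_\mu(V)=-\mu^{-1}I-\mu^{-2}B^{-1}+O(b^{-3})$. For a unit vector $x$ and $f\in J(x)$, Lemma 2 gives

$$0\le b^2\,\Re f(F_\mu(V)x)\longrightarrow\Re f(B^{-1}x)-\alpha/2.\qquad∎$$

*Proof of Theorem 2(a).* Take $w,x,\mu$ in Eq. (2) with quotient $v<1$. As before, $w\ne0$. Put $\nu=1-\mu$, $u=\mu x-w$ and $p=u-x$. Then

$$\|p\|=v\|u\|,\qquad w=-\nu u-\mu p,\qquad\nu x=-w-p.$$

Since $|\mu|\le|\nu|$, we have $\|w\|\ge(1-v)|\nu|\|u\|$. Choose $f\in J(w)$ with $\Re f(x)\ge0$. Then

$$0\le\Re f(x)\le-\frac{\Re\nu}{|\nu|^2}\|w\|+\frac{\|p\|}{|\nu|}\le\frac{\|u\|}{|\nu|}\big(v-(1-v)\Re\nu\big).$$

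As $\Re\nu\ge1-\alpha/2$, this yields $v\ge(2-\alpha)/(4-\alpha)$.

For the opposite inequality on $\ell_2^\infty$, let $0\le v<r$ and $V=v\begin{bmatrix}0&1\\0&1\end{bmatrix}$. Then $\|V\|=v$ and $B^{-1}=I+V/(1-v)$. Equation (5) and Lemma 5 give $1-v/(1-v)\ge\alpha/2$, that is, $v\le(2-\alpha)/(4-\alpha)$. On $\ell^1_2$, use the transpose. By Eq. (2), the threshold of a space is at most that of any subspace. ∎

*Proof of Theorem 2(b).* In a Hilbert space, $w\nearrow x$ means that $\Re\langle w,x\rangle\ge0$. Then $r=1$, because

$$\|w+(1-\mu)x\|^2-\|w-\mu x\|^2=(1-2\Re\mu)\|x\|^2+2\Re\langle w,x\rangle\ge0.$$

Conversely, let $r=1$. Suppose that $\|u-tx\|<\|u\|$ for some $t>0$, and choose $V$ with $Vu=u-tx$ and $\|V\|<1$. Then $B^{-1}x=u/t$, so Lemma 5 gives $\Re f(u)\ge0$ for every $f\in J(x)$.

Now let $x\ne0$ and $x\perp u$, and choose $f\in J(x)$ with $\Re f(u)=0$. For $h>0$, both vectors $u'=\pm u-hx$ have $\Re f(u')<0$. By the preceding paragraph, $\|u'-tx\|\ge\|u'\|$ for all $t>0$. Letting $h\downarrow0$ shows that $u\perp x$.

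A real normed space of dimension at least three in which Birkhoff orthogonality is symmetric is an inner-product space [15]. Since $X$ has real dimension at least four, its norm obeys the parallelogram law. ∎

*Proof of Theorem 2(c).* Let $\rho\le1$ be the stated infimum. Taking $\mu=1/2$ in Eq. (2), with $2x$ in place of $x$, gives $r_1(X)\le\rho$.

We first show that $W=(I+V)(I-V)^{-1}$ is accretive when $\|V\|<\rho$. Otherwise, $\Re f(Ww)=-a<0$ for some unit vector $w$ and some $f\in J(w)$. Put $x=Ww+aw$ and $w'=(1+a)w$, so that $w'\perp\pm x$. The non-zero vector $u=2(I-V)^{-1}w$ satisfies

$$u=x+(1-a)w,\qquad Vu=x-w'.$$

It lies on the segment joining $x-w'$ to $x+w'$. Both endpoints have norm at most $\|x-w'\|/\rho$. Hence $\|u\|\le\|Vu\|/\rho$, which contradicts $\|V\|<\rho$.

For $\Re\mu=1/2$ we have $|\zeta|=1$, and Eq. (7) becomes

$$F_\mu(V)=\frac1{|\mu|^2}\Big(i\,\Im\mu+\tfrac12(I+\zeta V)(I-\zeta V)^{-1}\Big).$$

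This operator is accretive when $\|V\|<\rho$. For each unit vector $x$ and $f\in J(x)$, the function $\mu\mapsto\Re f(F_\mu(V)x)$ is harmonic on the half-plane $\Re\mu\le1/2$ and vanishes at infinity. By the minimum principle, it is non-negative throughout. Lemma 2 now gives $\rho\le r_1(X)$. ∎

*Proof of Theorem 2(d).* We use the two-point reduction familiar from norms of projections in $L^p$ [16]. Denote the right-hand side by $\rho^p$. It is the infimum of $\mathbb E|1+\xi|^p/\mathbb E|1-\xi|^p$ over real, mean-zero, two-valued random variables $\xi$, and $\rho\le1$. The space $L^p$ over two points embeds isometrically in every $L^p$ of dimension at least two, and $1\perp\xi$ in it. Thus $r_1(L^p)\le\rho$.

Every real mean-zero distribution is a mixture of mean-zero distributions on at most two points [17]. By homogeneity,

$$\mathbb E|a+\xi|^p\ge\rho^p\,\mathbb E|a-\xi|^p\tag{11}$$

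for all real $a$ and all real mean-zero $\xi\in L^p$.

Let $\|w\|_p=1$ and $w\perp x$. Outside the support of $w$, we have $|w+x|=|w-x|$, so it suffices to consider the support. There, regard $\tau=x/w$ as a random variable with respect to the probability density $|w|^p$. Orthogonality means that $\mathbb E\,\Re\tau=0$. Multiplying $\Im\tau$ by an independent random sign leaves $|1\pm\tau|$ unchanged and makes $\mathbb E\tau=0$. Apply Eq. (11) with $a=\cos\phi$ and $\xi=\Re(e^{i\phi}\tau)$, and integrate over $\phi\in[0,2\pi]$. This gives $\mathbb E|1+\tau|^p\ge\rho^p\,\mathbb E|1-\tau|^p$, and hence $r_1(L^p)\ge\rho$.

For $p=4$, put $q=\mathbb E(1+6\xi^2+\xi^4)$. Then $\mathbb E(1\pm\xi)^4=q\pm4\mathbb E\xi^3$, and

$$q+4\sqrt2\,\mathbb E\xi^3=\mathbb E\big(\xi^2+2\sqrt2\,\xi-1\big)^2\ge0.$$

Equality holds when $\xi$ takes the values $-\sqrt2\pm\sqrt3$. Therefore $\rho^4=(\sqrt2-1)/(\sqrt2+1)=(\sqrt2-1)^2$. ∎

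### A.4. Optimality among first-order preconditioners

*Proof of Theorem 3.* Let $\mathcal K$ be the open cone of matrices with $\Re[A]>0$. Suppose that, for all $A\in\mathcal K$, every eigenvalue $\lambda$ of $\Gamma^{-1}A$ satisfies $|1-\lambda|<1$. Then $|\operatorname{tr}\Gamma^{-1}A|\le2d$. We derive successive conditions on the coefficients.

**Condition 1: $\gamma=0$.** Replace $A$ by $tA$ and let $t\to\infty$. The trace can only stay bounded if $\operatorname{tr}\gamma A=0$. Since $\mathcal K$ is open, $\gamma=0$. It follows that $\beta$ and $\eta$ are invertible, and that

$$|\operatorname{tr}(\beta A^{-1}\eta A)|\le2d\qquad(A\in\mathcal K).\tag{12}$$

**Condition 2: $\beta$ or $\eta$ is scalar.** Suppose that $\eta$ is not scalar. Its eigenspaces are finitely many proper subspaces, so some positive probability vector $f$ is not a left eigenvector of $\eta$.

Let $\mathbf 1$ be the vector of ones. Put $Q=I-\mathbf 1f^T$ and $A_Y=Q+QYQ$, where $Y$ is a small real matrix. Then $I-A_Y$ is stochastic, so $A_Y+hI\in\mathcal K$ for $h>0$. Moreover,

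$$(A_Y+hI)^{-1}=h^{-1}\mathbf 1f^T+O(1)\qquad(h\downarrow0).$$

Equation (12) forces $f^T\eta A_Y\beta\mathbf 1=0$. Subtracting the case $Y=0$ gives $(f^T\eta Q)\,Y\,(Q\beta\mathbf 1)=0$ for all small real $Y$. Since $f^T\eta Q\ne0$, we obtain $Q\beta\mathbf 1=0$. Thus $\mathbf 1$ is an eigenvector of $\beta$.

Conjugation by a diagonal unitary matrix preserves $\mathcal K$, so the same argument shows that every vector with unimodular entries is an eigenvector of $\beta$. Finitely many proper subspaces cannot contain all such vectors, because a non-zero polynomial cannot vanish on the whole torus. Hence $\beta$ is scalar.

**Condition 3: an accretive resolvent.** Put $P=\beta B^{-1}\eta$, and recall that $T=B(A+B)^{-1}A=A(A+B)^{-1}B$. If $\eta$ is scalar, then $\Gamma^{-1}A=PT$. If $\beta$ is scalar, then $\Gamma^{-1}A=(A+B)^{-1}BPA$, which is similar to $TP$. In both cases, $TP$ has no purely imaginary eigenvalue. Hence $A^{-1}+B^{-1}-ibP$ is invertible for all real $b\ne0$ and all $A\in\mathcal K$.

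For large $|b|$, the matrix $H_b=(B^{-1}-ibP)^{-1}$ exists, and it must be accretive. Otherwise, there are $w$ and $t>0$ such that $x=-H_bw$ satisfies $\|w-tx\|<\|w\|$. Lemma 1 then provides $A\in\mathcal K$ with $(A^{-1}+B^{-1}-ibP)x=w-w=0$.

**Contradiction.** As $b\to\pm\infty$,

$$b^2H_b=ibP^{-1}+P^{-1}B^{-1}P^{-1}+O(|b|^{-1}).$$

Both $iP^{-1}$ and $-iP^{-1}$ are therefore accretive. By Eq. (5), $P^{-1}$ is diagonal, with real non-zero entries $p_j$. An imaginary diagonal does not affect Eq. (5), so $P^{-1}B^{-1}P^{-1}$ is accretive as well.

Now $B^{-1}=(1-v^d)^{-1}\sum_{k=0}^{d-1}v^kZ^k$. In a row $j$ for which $|p_j|$ is smallest, Eq. (5) gives

$$p_j^2\ge p_j^2\,(v+v^2+\dots+v^{d-1}).$$

This contradicts the choice of $d$. ∎

### A.5. Loss of monotonicity

*Proof of Theorem 4.* Take $L=0$ and $V=A$. Then $I-\Gamma^{-1}A=q(A)$ for a polynomial $q$ with $q(0)=1$. If $q$ is constant, the norm equals $1$ and there is nothing to prove. Suppose that $q$ is not constant. This is the case for the universal split preconditioner, where $q(a)=1-\alpha a+\alpha a^2$.

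Choose $m$ with $2m>\deg q$. Let $X$ be the space of trigonometric polynomials of degree at most $m$, with the supremum norm, and let $A_0=h\,\partial_t$ with $h=v/(2m)$. This operator generates isometries and is therefore accretive. By Bernstein's inequality, $\|A_0\|\le v/2$.

Suppose that $\|q(A_0)\|\le1$. The functional $g\mapsto(q(A_0)g)(0)$ has norm at most $1$ and maps the constant function $1$ to $1$. By the Hahn–Banach and Riesz theorems, it is given by a probability measure $\nu$ on the circle. Hence

$$\int|1-e^{it}|^{2m}\,d\nu=\sum_{k=-m}^m(-1)^k\binom{2m}{m+k}\,q(ihk)=0,$$

since the sum is a difference of order $2m$ of a polynomial of lower degree. The measure is thus concentrated at $t=0$. This gives $q(ihk)=1$ for all $|k|\le m$, and so $q$ is constant, a contradiction.

Therefore $\|q(A_0)\|>1$. By continuity, $A=A_0+\delta I$ has all the required properties for small $\delta>0$. ∎
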